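# Between Synchronous and Asynchronous Team Semantics: Covering Finite Systems by Synchronous Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

A system can satisfy an LTL formula on every trace and still violate it under synchronous team semantics. We ask into how many teams its traces must be divided so that each team satisfies the formula synchronously. For finite Kripke structures and arbitrary formulas we prove a gap theorem: this number is either countable or at least the pair-reaping number $\mathfrak r_{\mathrm{pair}}$. The bound is attained on a structure with two worlds. Deciding which of the two cases holds is NEXPTIME-complete. Above the gap, the reaping number and the continuum occur as values. Finally, for every $n$ it is consistent with ZFC that $n$ different uncountable values occur, for formulas that differ only in how often one disjunct is repeated.

## 1 Introduction

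Many requirements on a reactive system say that something eventually happens. It matters whether the time at which it happens may depend on the execution. If it may, each execution can be inspected on its own. If it may not, one timetable has to fit all executions. Between these extremes lies a quantitative question: how many timetables does a system need?

**Team Semantics for LTL.** Krebs, Meier, Virtema, and Zimmermann [9] formalised the two extremes by evaluating LTL on *teams*, that is, sets of traces. Their asynchronous semantics amounts to checking every trace classically. Under their synchronous semantics, all traces of a team use the same points in time, and a disjunction splits the team in two. They observed that this *splitjunction* is not idempotent: $\mathsf Fp\lor\mathsf Fp$ is weaker than $\mathsf Fp$.

Synchronous model checking is decidable for splitjunction-free formulas [9] and for the $k$-coherent and left-flat fragments [18]. It is undecidable for extensions by Boolean negation [11], or by inclusion atoms and Boolean disjunction [18]. For the basic logic, it is listed as open in [10].

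**Cardinal Characteristics.** A finite system may have uncountably many traces, so the answer to our question may be an uncountable cardinal. Cardinals between $\aleph_1$ and $\mathfrak c=2^{\aleph_0}$ that are defined by covering problems are studied in set theory [2]. Two of them appear below: the reaping number $\mathfrak r$ and its variant $\mathfrak r_{\mathrm{pair}}$, introduced by Minami [12] and studied further in [8]. Dependence on set theory has been found in automata theory before. For instance, Finkel [6] showed that ZFC does not determine the cardinality of the complement of a one-counter $\omega$-language.

**Our Contribution.** The *synchronisation number* $\mathrm{sn}(\mathcal K,\varphi)$ is the least number of teams that cover the traces of a finite Kripke structure $\mathcal K$ and satisfy $\varphi$ synchronously. It equals $1$ exactly when $\mathcal K$ satisfies $\varphi$ synchronously. A cover of some size exists exactly when $\mathcal K$ satisfies $\varphi$ asynchronously. To our knowledge, this number has not been considered before. We prove the following.

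1. The synchronisation number is either countable or at least $\mathfrak r_{\mathrm{pair}}$ (Theorem 8). The bound is sharp. On one structure with two worlds, the classical tautologies
$$\mathsf{GF}(p\lor\mathsf{XF}\neg p),\qquad \mathsf{GF}p\lor\mathsf{GF}\neg p,\qquad \mathsf{GF}p\lor\mathsf{FG}\neg p$$
have the values $\mathfrak r_{\mathrm{pair}}$, $\mathfrak r$, and $\mathfrak c$, respectively (Proposition 9).
2. Deciding whether the number is countable is NEXPTIME-complete (Theorem 14). This is model checking for the infinite splitjunction $\varphi\lor\varphi\lor\cdots$. In contrast to the decidability results above, the formula is unrestricted.
3. ZFC proves no finite bound on the number of uncountable values (Theorem 16).

Our algorithm does not distinguish between the countable values. In particular, it does not decide synchronous model checking itself.

## 2 Preliminaries

**Traces.** Let $\mathrm{AP}$ be a finite set of propositions, which in decision problems is part of the input. A *trace* is a sequence $t\in(2^{\mathrm{AP}})^\omega$, and a *team* is a set of traces. We write $t[i,\infty)$ for the suffix starting at position $i$, and $T[i,\infty)=\{t[i,\infty)\mid t\in T\}$. A *Kripke structure* $\mathcal K$ is a finite directed graph without dead ends that has an initial world and whose worlds are labelled by subsets of $\mathrm{AP}$. The team $T(\mathcal K)$ consists of the traces of the infinite paths from the initial world.

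**Linear Temporal Logic.** Formulas are built from literals $p$ and $\neg p$ by $\land,\lor,\mathsf X,\mathsf U,\mathsf R$. We abbreviate $\mathsf F\alpha=(p\lor\neg p)\mathsf U\alpha$ and $\mathsf G\alpha=(p\land\neg p)\mathsf R\alpha$. The number of nodes in the syntax tree of $\varphi$ is $|\varphi|$. Classical satisfaction is written $t\models\varphi$.

**Team Semantics.** The synchronous semantics of [9] is as follows.

- $T\models^s\ell$, for a literal $\ell$, if $t\models\ell$ for all $t\in T$.
- $T\models^s\alpha\land\beta$ if $T\models^s\alpha$ and $T\models^s\beta$.
- $T\models^s\alpha\lor\beta$ if $T=T_1\cup T_2$ with $T_1\models^s\alpha$ and $T_2\models^s\beta$.
- $T\models^s\mathsf X\alpha$ if $T[1,\infty)\models^s\alpha$.
- $T\models^s\alpha\mathsf U\beta$ if, for some $k$, $T[k,\infty)\models^s\beta$ and $T[j,\infty)\models^s\alpha$ for all $j<k$.
- $T\models^s\alpha\mathsf R\beta$ if $T[j,\infty)\models^s\beta$ for all $j$, or if, for some $k$, $T[k,\infty)\models^s\alpha$ and $T[j,\infty)\models^s\beta$ for all $j\le k$.

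Satisfaction is closed under subteams, and on singletons it agrees with classical satisfaction [9].

**Definition 1.** The *synchronisation number* $\mathrm{sn}(\mathcal K,\varphi)$ is the least cardinal $\kappa$ such that $T(\mathcal K)$ is the union of $\kappa$ teams $T$ with $T\models^s\varphi$. If there is no such cardinal, it is $\infty$, which we treat as larger than all cardinals.

If every trace of $\mathcal K$ satisfies $\varphi$ classically, then the singletons show $\mathrm{sn}(\mathcal K,\varphi)\le\mathfrak c$. Otherwise the value is $\infty$. Every finite value $m\ge1$ occurs: take $\mathsf Fp$ and a structure with the traces $\emptyset^j\{p\}\emptyset^\omega$ for $1\le j\le m$. We study the following problem.

> **Problem:** Countable Team Model Checking ($\mathrm{TMC}^\omega$).
> **Input:** An LTL formula $\varphi$ and a Kripke structure $\mathcal K$.
> **Question:** Is $\mathrm{sn}(\mathcal K,\varphi)\le\aleph_0$?

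**Cardinal Characteristics.** A set $Y\subseteq\mathbb N$ *splits* $A\subseteq\mathbb N$ if both $A\cap Y$ and $A\setminus Y$ are infinite. The *reaping number* $\mathfrak r$ is the least size of a family of infinite sets such that no $Y$ splits all of them.

A *matching* is an infinite set of pairwise disjoint two-element subsets of $\mathbb N$. The set $Y$ *splits* a matching if infinitely many of its pairs have exactly one element in $Y$. The *pair-reaping number* $\mathfrak r_{\mathrm{pair}}$ is the least size of a family of matchings such that no $Y$ splits all of them. We have $\aleph_1\le\mathfrak r_{\mathrm{pair}}\le\mathfrak r\le\mathfrak c$ [12].

## 3 Basic Properties

We first make the timetables of the introduction precise. A *clause* is a finite set of pairs $(j,\ell)$, where $j\in\mathbb N$ is a *position* and $\ell$ is a literal. A trace $t$ satisfies the clause if $t[j,\infty)\models\ell$ for one of its pairs. For sets $\Phi,\Psi$ of clauses, let $[\Phi]$ be the set of traces satisfying all clauses of $\Phi$, and let
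$$\Phi\otimes\Psi=\{c\cup c'\mid c\in\Phi,\ c'\in\Psi\}.$$
The set $[\Phi]$ is topologically closed, and $[\Phi\otimes\Psi]=[\Phi]\cup[\Psi]$.

The *schedules* of a formula at time $i$ are defined by the following rules. Here $\Phi_j$ and $\Psi_j$ range over schedules of $\alpha$ and $\beta$ at time $j$, and $k\ge i$.

| Formula | Schedule at time $i$ |
|---|---|
| $\ell$ | $\{\{(i,\ell)\}\}$ |
| $\alpha\land\beta$ | $\Phi_i\cup\Psi_i$ |
| $\alpha\lor\beta$ | $\Phi_i\otimes\Psi_i$ |
| $\mathsf X\alpha$ | $\Phi_{i+1}$ |
| $\alpha\mathsf U\beta$ | $\Psi_k\cup\bigcup_{i\le j<k}\Phi_j$ |
| $\alpha\mathsf R\beta$, *released* | $\Phi_k\cup\bigcup_{i\le j\le k}\Psi_j$ |
| $\alpha\mathsf R\beta$, *unreleased* | $\bigcup_{j\ge i}\Psi_j$ |

A schedule comes with its derivation. The countably many schedules in the derivation are its *subschedules*.

**Lemma 2.** *We have $T[i,\infty)\models^s\varphi$ if and only if $T\subseteq[\Phi]$ for some schedule $\Phi$ of $\varphi$ at time $i$. Every clause of such a schedule is non-empty, has at most $|\varphi|$ elements, and uses only positions $\ge i$.*

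*Proof.* Both statements follow by induction on $\varphi$, since each rule restates the corresponding case of the semantics. For $\alpha\lor\beta$, a split of $T[i,\infty)$ lifts to a split of $T$. Conversely, $T\subseteq[\Phi_i\otimes\Psi_i]$ splits into $T\cap[\Phi_i]$ and $T\cap[\Psi_i]$. Only $\otimes$ enlarges clauses. ∎

A *component* $C$ is a finite strongly connected graph with at least one edge whose vertices are labelled by subsets of $\mathrm{AP}$. Suppose it has $n$ vertices and period $d$, the greatest common divisor of its cycle lengths. The vertices fall into classes $C_0,\dots,C_{d-1}$ such that edges lead from $C_a$ to $C_{a+1\bmod d}$.

Put $M=n^2$. For $u\in C_a$ and $v\in C_b$, there is a path from $u$ to $v$ of every length $m\ge M$ with $m\equiv b-a\pmod d$. This is a standard consequence of Wielandt's bound [3].

Let $X_C$ be the team of traces of the infinite paths starting in $C_0$. Then $X_C[d,\infty)=X_C$. A clause is *valid* (on $C$) if every trace of $X_C$ satisfies it.

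**Lemma 3.** *Validity is invariant under shifting all positions by a multiple of $d$. If $c$ and $c'$ are not valid, and every position of $c$ has distance at least $M$ from every position of $c'$, then $c\cup c'$ is not valid.*

*Proof.* The first statement follows from $X_C[d,\infty)=X_C$. For the second, take paths from $C_0$ that falsify $c$ and $c'$. Follow the first at the positions of $c$ and the second at those of $c'$. Each switch between them has at least $M$ steps available. ∎

Given $\varphi$, let $S(C)$ be the set of its subformulas $\alpha\mathsf R\beta$ with $X_C\models^s\mathsf G\beta$. This set does not depend on which class is numbered $0$.

**Lemma 4.** *If $\alpha\mathsf R\beta\notin S(C)$, then each of its unreleased schedules contains non-valid clauses whose least position is arbitrarily large.*

*Proof.* We have $X_C[j,\infty)\not\models^s\beta$ for some $j$, and hence for infinitely many $j$. For each of these, every schedule of $\beta$ at time $j$ contains a non-valid clause, by Lemma 2. ∎

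## 4 Classification of Synchronisation Numbers

Fix $\mathcal K$ and $\varphi$. For a set $S$ of release subformulas of $\varphi$, define $\chi_S$ by recursion on the subformulas $\chi$ of $\varphi$. The operation fixes literals and commutes with all connectives, except that
$$(\alpha\mathsf R\beta)_S=\beta_S\,\mathsf U\,(\alpha_S\land\beta_S)\qquad\text{if }\alpha\mathsf R\beta\notin S.$$
Thus only the formulas in $S$ may remain unreleased. Guessing such a set is an idea of Esparza, Křetínský, and Sickert [5].

The formula $\varphi_S$ has $O(|\varphi|)$ distinct subformulas. Hence there is a Büchi automaton $\mathcal A_S$ with $2^{O(|\varphi|)}$ states that accepts the traces classically violating $\varphi_S$ [16]. An *$S$-trap* is a reachable strongly connected component of the product $\mathcal K\times\mathcal A_S$ that contains an edge and an accepting vertex. It inherits its labels from $\mathcal K$. An $S$-trap $C$ is *bad* if $S(C)\subseteq S$.

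**Lemma 5.** *If no $S$-trap is bad, for any $S$, then $\mathrm{sn}(\mathcal K,\varphi)\le\aleph_0$.*

*Proof.* Let $\mathcal Z$ be the finite set of all teams $X_C[i,\infty)$, where $C$ is a trap and $i\in\mathbb N$. Consider a subformula $\alpha\mathsf R\beta$, a team $Z\in\mathcal Z$ with $Z\models^s\mathsf G\beta$, and $k\in\mathbb N$. Using Lemma 2, fix for each $j\ge k$ a schedule $\Psi_j^{\beta,Z,k}$ of $\beta$ at time $j$ that is satisfied by all traces $t$ with $t[k,\infty)\in Z$.

*Standard* schedules are built by the rules of Section 3, except that the unreleased rule may only be used in the form
$$\bigcup_{i\le j<k}\Psi_j\ \cup\ \bigcup_{j\ge k}\Psi_j^{\beta,Z,k},$$
where $k\ge i$ and the $\Psi_j$ are standard. By induction, every subformula has countably many standard schedules. It suffices to show that each $t\in T(\mathcal K)$ satisfies a standard schedule of $\varphi$ at time $0$.

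Let $S$ consist of those $\alpha\mathsf R\beta$ for which some suffix of $t$ lies in a team $Z\in\mathcal Z$ with $Z\models^s\mathsf G\beta$. Suppose that $t\not\models\varphi_S$. Then $t$ labels an accepting path of $\mathcal K\times\mathcal A_S$, which eventually stays in an $S$-trap $C$. A suffix of $t$ lies in $X_C$, so $S(C)\subseteq S$ and $C$ is bad. This contradiction shows $t\models\varphi_S$.

We now prove by induction on $\chi$ that $t[i,\infty)\models\chi_S$ implies that $t$ satisfies a standard schedule of $\chi$ at time $i$. The only case that is not immediate is $\chi=\alpha\mathsf R\beta\in S$, with $\beta_S$ true at all times $j\ge i$. Choose $k$ and $Z$ witnessing $\chi\in S$. We may assume $k\ge i$, as both $\mathcal Z$ and the property $Z\models^s\mathsf G\beta$ are preserved by taking suffixes. The induction hypothesis supplies the $\Psi_j$ for $i\le j<k$. ∎

For the converse, we need one trace that defeats many schedules. Let $\Gamma$ be a finite alphabet. A *test of size $w$* is a sequence $(\sigma_m)_{m\in\mathbb N}$ of non-empty partial maps from $\mathbb N$ to $\Gamma$ with $|\mathrm{dom}\,\sigma_m|\le w$ and $\min\mathrm{dom}\,\sigma_m\to\infty$. A word $x\in\Gamma^\omega$ *passes* the test if it extends infinitely many $\sigma_m$. The voting rule in the next proof is a variant of the tribes function of Ben-Or and Linial [1].

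**Lemma 6.** *Fix $\Gamma$ and $w$. For every family of fewer than $\mathfrak r_{\mathrm{pair}}$ tests of size $w$, some word passes all of them.*

*Proof.* To *thin* a test is to replace it by a subsequence. A word passing the thinned test passes the original one. By padding and thinning, we may assume that $w\ge2$ and that each test has the following form. The domains $\{a_m^1<\dots<a_m^w\}$ are pairwise disjoint, and $\sigma_m(a_m^l)=\gamma^l$ does not depend on $m$.

*Step 1: telling the positions apart.* For $l<l'$, each test yields the matching $\{\{a_m^l,a_m^{l'}\}\mid m\in\mathbb N\}$. Some set splits all these matchings. Thin every test to the indices whose pair is split, and repeat this for all $l<l'$.

Membership in the chosen sets defines a colouring $e\colon\mathbb N\to E$ with $E$ finite. After one more thinning, in every test the colours $e(a_m^1),\dots,e(a_m^w)$ are pairwise distinct and independent of $m$. Put $H=\Gamma^E$. Each test then has a *goal* $g\in H$ with $g(e(a_m^l))=\gamma^l$ for all $m$ and $l$.

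*Step 2: making the positions agree on the goal.* Given fewer than $\mathfrak r_{\mathrm{pair}}\le\mathfrak r$ infinite sets, there is a map $\mathbb N\to H$ that takes every value infinitely often on each of them. To obtain it, split all the sets, then split all the resulting pieces, and so on, until each set has at least $|H|$ pieces.

Go through the finitely many functions $\iota\colon H\to\{1,\dots,w\}$. For each $\iota$, apply this fact to the sets $\{a_m^{\iota(g)}\mid m\in\mathbb N\}$, one for each test, where $g$ is the goal of the test. This gives a map $h_\iota\colon\mathbb N\to H$. Thin each test so that
$$h_\iota\bigl(a_m^{\iota(g)}\bigr)=g\quad\text{for all }m.$$

Say that $a\in\mathbb N$ *votes for* $g\in H$ if there is an $l$ such that $h_\iota(a)=g$ for all $\iota$ with $\iota(g)=l$. No $a$ votes for two different elements $g,g'$, because for all $l,l'$ some $\iota$ satisfies $\iota(g)=l$ and $\iota(g')=l'$.

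Put $x(a)=g(e(a))$ if $a$ votes for $g$, and choose $x(a)$ arbitrarily otherwise. In every thinned test, each $a_m^l$ votes for the goal of that test. Hence $x(a_m^l)=\gamma^l$ for all $m$ and $l$. ∎

**Lemma 7.** *If some $S$-trap is bad, then $\mathrm{sn}(\mathcal K,\varphi)\ge\mathfrak r_{\mathrm{pair}}$. Moreover, there is then a Borel probability measure on $T(\mathcal K)$ under which $[\Phi]\cap T(\mathcal K)$ is null for every schedule $\Phi$ of $\varphi$ at time $0$.*

*Proof.* Let $C$ be a bad $S$-trap. Fix a path $\rho$, of length $m$ say, from an initial vertex of the product into $C$. Number the classes so that $\rho$ ends in $C_{m\bmod d}$.

We code the paths of $C$ by arbitrary words. Let $L\ge M$ be a multiple of $d$. A letter of $\Gamma$ is a pair $(v,\gamma)$, where $v\in C_0$ and $\gamma$ assigns to all $u,u'\in C_0$ a path of length $L$ from $u$ to $u'$. For $x=(v_0,\gamma_0)(v_1,\gamma_1)\cdots$, let $\pi_x$ be the concatenation of the paths $\gamma_b(v_b,v_{b+1})$. Every path from $C_0$ has this form, and each vertex of $\pi_x$ depends on at most two adjacent letters of $x$.

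Let $t_x\in T(\mathcal K)$ be the trace of the path that follows $\rho$, takes a fixed path of length $M$ to $\pi_x(m+M)$, and then follows $\pi_x$. The map $x\mapsto t_x$ is continuous. By prescribing at most $2|c|$ letters of $x$, we can make $t_x$ falsify any given non-valid clause $c$ whose positions are at least $m+M$.

Let $\Phi$ be a schedule of $\varphi$ at time $0$, and consider an unreleased subschedule of a formula outside $S$. This formula is not in $S(C)$. By Lemma 4, there is a test of size $2|\varphi|$ such that $t_x$ violates the subschedule whenever $x$ passes the test. One further test ensures that $\pi_x$ visits an accepting vertex infinitely often.

Suppose $x$ passes these countably many tests. Then $t_x\not\models\varphi_S$. On the other hand, by induction on $\chi$, if $t_x$ satisfies a subschedule of $\Phi$ for $\chi$ at time $i$, then $t_x[i,\infty)\models\chi_S$. Indeed, $t_x$ satisfies unreleased subschedules only for formulas in $S$, and all other rules are sound for $\chi_S$. Hence $t_x\notin[\Phi]$.

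Fewer than $\mathfrak r_{\mathrm{pair}}$ schedules yield fewer than $\mathfrak r_{\mathrm{pair}}$ tests, since $\mathfrak r_{\mathrm{pair}}$ is uncountable. By Lemma 6, some $t_x$ violates all these schedules. The first claim now follows from Lemma 2.

A uniformly random $x$ passes each test almost surely, by the second Borel–Cantelli lemma. So the distribution of $t_x$ is the required measure. ∎

**Theorem 8.** *For every Kripke structure $\mathcal K$ and every LTL formula $\varphi$, the following are equivalent.*

1. $\mathrm{sn}(\mathcal K,\varphi)\le\aleph_0$.
2. $\mathrm{sn}(\mathcal K,\varphi)<\mathfrak r_{\mathrm{pair}}$.
3. *Every Borel probability measure on $T(\mathcal K)$ gives positive measure to some Borel team that satisfies $\varphi$ synchronously.*
4. *No $S$-trap is bad, for any $S$.*

*Proof.* Statement 1 implies 2. It also implies 3, since by Lemma 2 the covering teams can be taken to be closed. By Lemmas 2 and 7, each of 2 and 3 implies 4. By Lemma 5, statement 4 implies 1. ∎

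Statement 3 gives countability an operational meaning: however the executions are distributed, some timetable announced in advance is met with positive probability.

We next show that the bound is attained. Let $\mathcal K_2$ have two worlds, labelled $\emptyset$ and $\{p\}$, with all four transitions and the first world initial. We identify a trace with the set of positions at which $p$ holds. Then $T(\mathcal K_2)$ is the power set of $\mathbb N\setminus\{0\}$.

**Proposition 9.** *The following values hold in ZFC.*

| $\varphi$ | $\mathrm{sn}(\mathcal K_2,\varphi)$ |
|---|---|
| $\mathsf Fp\lor\mathsf G\neg p$ | $\aleph_0$ |
| $\mathsf{GF}(p\lor\mathsf{XF}\neg p)$ | $\mathfrak r_{\mathrm{pair}}$ |
| $\mathsf{GF}p\lor\mathsf{GF}\neg p$ | $\mathfrak r$ |
| $\mathsf{GF}p\lor\mathsf{FG}\neg p$ | $\mathfrak c$ |

*Proof.* A team satisfies the first formula if and only if its non-empty members share an element. Countably many such teams suffice, and each contains at most one singleton.

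A team $T$ satisfies the second formula if and only if there are pairs $a<b$, with $a$ arbitrarily large, such that every $A\in T$ has $a\in A$ or $b\notin A$. Take a family of matchings witnessing $\mathfrak r_{\mathrm{pair}}$. For each matching in it and each $m$, the sets that split none of its pairs above $m$ form such a team. These teams cover $T(\mathcal K_2)$.

Conversely, given countably many such teams, choose one pair $0<a<b$ for each, with all pairs disjoint. The set of the chosen $b$'s lies in none of the teams. Theorem 8 now gives the lower bound.

A team satisfies the third formula if and only if there are infinite sets $B,B'$ such that each member contains $B$ or is disjoint from $B'$. Hence a cover yields a family that no set splits entirely. Conversely, such a family, closed under finite changes, yields a cover.

The infinite members of a team satisfying the fourth formula have an infinite intersection. There are $\mathfrak c$ infinite sets with pairwise finite intersections, and the team contains at most one of them. ∎

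## 5 The Complexity of Countable Team Model Checking

We begin with the lower bound. It adapts Virtema's reduction for propositional dependence logic [17], with dependence atoms simulated by nested until operators.

**Lemma 10.** *$\mathrm{TMC}^\omega$ is NEXPTIME-hard under polynomial-time many-one reductions.*

*Proof.* An instance of DQBF consists of variables $x_1,\dots,x_n,y_1,\dots,y_m$, sets $D_l\subseteq\{x_1,\dots,x_n\}$, and a propositional formula $\theta$ in negation normal form. It is *true* if there are functions $g_l$ such that $\theta$ holds under all assignments with $y_l=g_l(D_l)$ for every $l$. Deciding truth is NEXPTIME-complete [14].

The structure $\mathcal K$ runs in rounds. A round starts in the initial world, labelled $\{\#\}$. For each variable $z$, in the order listed above, it then passes through one of two branches of length two. These are labelled $\{z\}\emptyset$ for true and $\emptyset\{z\}$ for false. So each round spells an arbitrary assignment.

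For an increasing list $D$ of $x$-variables, define
$$\delta(\varepsilon;y)=\neg\#\,\mathsf U\,y,\qquad \delta(xD;y)=\bigl(\neg x\lor\delta(D;y)\bigr)\,\mathsf U\,\#.$$
Evaluate $\delta(D;y)$ on a subteam, after the start of a round and no later than the first position of the first variable it mentions. We claim that it holds if and only if, in this round, $y$ is a function of $D$ on the subteam.

For the empty list, the formula says that $y$ occurs at the same position on all traces of the subteam. For $xD$, it requires at each remaining time of the round that the traces showing $x$ satisfy $\delta(D;y)$. There are such traces at only two times, and they are the traces with $x$ true and those with $x$ false. The claim follows by induction.

Obtain $\theta^*$ from $\theta$ by prefixing each literal of the $a$-th variable with $\mathsf X^{2a-2}$. Put
$$\varphi=\mathsf G\Bigl(\neg\#\lor\mathsf X\Bigl(\theta^*\lor\bigvee_{l=1}^m\delta(D_l;y_l)\Bigr)\Bigr).$$

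Suppose the instance is true. In every round, send the traces with $y_l\ne g_l(D_l)$ to $\delta(D_l;y_l)$. The remaining traces satisfy $\theta^*$. Hence $\mathrm{sn}(\mathcal K,\varphi)=1$.

Now suppose that a subteam satisfies $\varphi$ and shows all assignments in some round. On the part sent to $\delta(D_l;y_l)$, we have $y_l=f_l(D_l)$ for some total function $f_l$. Assignments with $y_l=\neg f_l(D_l)$ for all $l$ belong to none of these parts, so they satisfy $\theta$. Thus the instance is true.

If the instance is false, every subteam satisfying $\varphi$ therefore misses an assignment in every round. Given such teams $T_0,T_1,\dots$, choose in round $i$ an assignment missed by $T_i$. The resulting trace is not covered. ∎

For the upper bound, we need short certificates for membership in $S(C)$. Fix a component $C$, with $n,d,M$ as in Section 3, and let $w=\max(|\varphi|,2)$. From now on, clauses use only literals of $\varphi$.

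A clause $c$ *completes* $\Phi$ if $c\cup c'$ is valid for every $c'\in\Phi$. Write $\Phi\sqsubseteq_q\Psi$ if every clause of size at most $q$ that completes $\Phi$ also completes $\Psi$. This relation is transitive, and it holds whenever $\Psi\subseteq\Phi$. It has two further properties.

**(A)** $\Phi\sqsubseteq_q\bigcup_j\Psi_j$ if and only if $\Phi\sqsubseteq_q\Psi_j$ for all $j$.

**(B)** If $\Phi_e\sqsubseteq_{q+w}\Psi_e$ for $e=1,2$, and all their clauses have size at most $w$, then $\Phi_1\otimes\Phi_2\sqsubseteq_q\Psi_1\otimes\Psi_2$.

Property (A) is immediate. For (B), let $c$ complete $\Phi_1\otimes\Phi_2$. For each $c_2\in\Phi_2$, the clause $c\cup c_2$ completes $\Phi_1$, and hence $\Psi_1$. So for each $c_1\in\Psi_1$, the clause $c\cup c_1$ completes $\Phi_2$, and hence $\Psi_2$.

The next lemma uses sunflowers as in Razborov's approximation method [15]. A *sunflower* is a family of sets whose pairwise intersections all equal one *kernel*. Every family of more than $w!\,r^w$ sets of size at most $w$ contains a sunflower with $r+1$ members [4]. Put $r=2Mw(w^2+w)$ and $B=w!\,r^w$.

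**Lemma 11.** *Every set $\Psi$ of clauses of size at most $w$ has a subset $\Psi^\circ$ with $|\Psi^\circ|\le B$ and $\Psi^\circ\sqsubseteq_{w^2}\Psi$.*

*Proof.* Let $\Psi^\circ$ be a maximal set of non-valid clauses of $\Psi$ that contains no sunflower with $r+1$ members. Then $|\Psi^\circ|\le B$.

Suppose that $|c|\le w^2$ and that $c\cup c'$ is not valid for some $c'\in\Psi$. We show that $c$ does not complete $\Psi^\circ$. This is clear if $c'\in\Psi^\circ$. Otherwise $c'$ forms a sunflower with some $c_1,\dots,c_r\in\Psi^\circ$. Let $c_0\subseteq c'$ be its kernel. Then $c\cup c_0$ is not valid.

Fewer than $r$ pairs $(j,\ell)$ have $j$ at distance less than $M$ from a position of $c\cup c_0$. One of the $r$ disjoint sets $c_l\setminus c_0$ avoids all these pairs. By Lemma 3, $c\cup c_l$ is not valid. ∎

Next we move positions, as in an Ehrenfeucht–Fraïssé game on a linear order. A *$\theta$-retiming* is a strictly increasing map $h$ from a finite subset of $\mathbb N$ into $\mathbb N$ such that:

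- $h(0)=0$, and $h(a)\equiv a\pmod d$ for all $a$ in its domain;
- for $a<b$ in its domain, the differences $b-a$ and $h(b)-h(a)$ are equal or both at least $\theta$.

Its inverse is again a $\theta$-retiming. Retimings act on clauses through their positions. Put $s=2Bw$ and $\Lambda=2(s+1)$.

**Lemma 12.**

1. *For $\theta\ge M$, every $\Lambda\theta$-retiming extends to a $\theta$-retiming defined on any $s$ further points. The maximum of its range grows by at most $\Lambda\theta$.*
2. *Let $q\le w^2$, and let $h$ be a $\Lambda M$-retiming defined on all positions of $\Phi$ and $\Psi$. Then $\Phi\sqsubseteq_q\Psi$ implies $h(\Phi)\sqsubseteq_q h(\Psi)$.*

*Proof.* 1. Consider consecutive points of the domain. If their distance is preserved, translate the new points between them. Otherwise, both the old and the new distance are at least $\Lambda\theta$. The new points cut the old interval into at most $s+1$ pieces, and we set aside one piece of length at least $\theta$.

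Among the other pieces, keep the lengths below $\theta$, and replace each remaining length by one in $[\theta,2\theta)$ with the same residue modulo $d$. This uses at most $2\theta s$ of the new interval. The rest has length at least $\theta$ and the correct residue, and it goes to the piece set aside. Beyond the last point of the domain, treat all pieces like the other pieces above.

2. Every $M$-retiming preserves validity in both directions. Indeed, cut a clause at its gaps of length at least $M$. By Lemma 3, the clause is valid if and only if one of its parts is, and each part is shifted by a multiple of $d$.

Now let $c$ complete $h(\Phi)$, with $|c|\le q\le s$. Extend $h^{-1}$ to an $M$-retiming $g$ defined on the positions of $c$. Then $g(c)$ completes $\Phi$, and hence $\Psi$. So $c$ completes $h(\Psi)$. ∎

For a set $S$ of release subformulas, *$S$-certificates* are defined like schedules, except that the unreleased rule is replaced by the following one: the empty set of clauses is an $S$-certificate of every formula in $S$, at every time. Their derivations are finite. The *horizon* of a certificate is the largest time in its derivation.

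**Lemma 13.** *Let $\psi$ be a subformula of $\varphi$, and let $i_0<d$.*

1. *Suppose $\psi$ has an $S$-certificate at time $i_0$ with only valid clauses, and all subformulas of $\psi$ that lie in $S$ also lie in $S(C)$. Then $X_C[i_0,\infty)\models^s\psi$.*
2. *If $X_C[i_0,\infty)\models^s\psi$, then $\psi$ has an $S(C)$-certificate at time $i_0$ with only valid clauses and horizon at most $N$, where $N=(nw)^{O(w^2)}$.*

*Proof.* 1. Replace each use of the new rule by an unreleased schedule that all traces of $X_C$ satisfy. This does not change which traces of $X_C$ satisfy the result. Now apply Lemma 2.

2. Put $\theta_\delta=M\Lambda^{2(w-\delta)}$. We prove the following by induction on $\chi$.

*Claim.* Let $\chi$ occur at depth $\delta$ in $\psi$, and let $q\le\delta w$. Let $\Phi$ be a finite set of clauses, and let $\Psi$ be a schedule of $\chi$ at time $i$ with $\Phi\sqsubseteq_q\Psi$. Let $h$ be a $\theta_\delta$-retiming that is defined on $i$ and on the positions of $\Phi$, with values at most $m$. Then $\chi$ has an $S(C)$-certificate $\Psi'$ at time $h(i)$ with $h(\Phi)\sqsubseteq_q\Psi'$ and horizon at most $m+(w-\delta)\theta_0$.

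Note that $\delta\le w-1$. In each case below, we extend the retiming at most twice before applying the induction hypothesis, and the maximum of its range grows by at most $\theta_0$. So the bounds on the threshold and on the horizon are maintained.

*Literals.* Take $\Psi'=h(\Psi)$ and use Lemma 12.2.

*Conjunction.* Use (A) and the induction hypothesis.

*Next.* Extend $h$ to $i+1$. Its value there is $h(i)+1$, so the induction hypothesis applies.

*Until.* Let $\chi=\alpha\mathsf U\beta$ be scheduled to be fulfilled at time $k$. Extend $h$ to $k$. By (A) and the induction hypothesis, we obtain a certificate of $\beta$ at time $h(k)$.

For each $j'$ with $h(i)\le j'<h(k)$ separately, extend $h^{-1}$ to $j'$. This gives a retiming that maps some $j$ with $i\le j<k$ to $j'$. Apply the induction hypothesis to this retiming and the subschedule of $\alpha$ at time $j$. We obtain a certificate of $\alpha$ at time $j'$. By (A), the union of all these certificates is as required. Released schedules of $\alpha\mathsf R\beta$ are treated in the same way.

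*Splitjunction.* Let $\Psi=\Psi_1\otimes\Psi_2$, and take $\Psi_1^\circ,\Psi_2^\circ$ from Lemma 11. Then $\Phi\sqsubseteq_q\Psi_1^\circ\otimes\Psi_2^\circ$, since this set is contained in $\Psi$. Extend $h$ to the at most $s$ positions of $\Psi_1^\circ$ and $\Psi_2^\circ$. Lemma 12.2 gives
$$h(\Phi)\sqsubseteq_q h(\Psi_1^\circ)\otimes h(\Psi_2^\circ).$$
We have $\Psi_e^\circ\sqsubseteq_{q+w}\Psi_e$ for $e=1,2$. So the induction hypothesis gives certificates $\Psi_e'$ with $h(\Psi_e^\circ)\sqsubseteq_{q+w}\Psi_e'$. By (B), we can take $\Psi'=\Psi_1'\otimes\Psi_2'$.

*Unreleased schedules.* If $\chi\in S(C)$, take $\Psi'=\emptyset$. Otherwise, by Lemmas 3 and 4, only valid clauses complete $\Psi$. Hence $\Phi\sqsubseteq_q\{\emptyset\}$, where $\{\emptyset\}$ contains just the empty clause. By Lemma 12.2, $h(\Phi)\sqsubseteq_q\{\emptyset\}$.

A valid clause completes every set, so any certificate of $\chi$ at time $h(i)$ will do. The one that fulfils every until and release immediately has horizon at most $h(i)+w$. This proves the claim.

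By Lemma 2, $\psi$ has a schedule $\Psi$ at time $i_0$ with only valid clauses. Apply the claim with $\delta=q=0$, $\Phi=\emptyset$, and $h$ the identity on $\{0,i_0\}$. The empty clause completes $\emptyset$, so it completes $\Psi'$. Thus all clauses of $\Psi'$ are valid. The horizon is at most $N=d+w\theta_0=(nw)^{O(w^2)}$. ∎

**Theorem 14.** *$\mathrm{TMC}^\omega$ is NEXPTIME-complete under polynomial-time many-one reductions.*

*Proof.* Hardness is Lemma 10. For membership, we verify statement 4 of Theorem 8. Compute all $S$-traps, for all $S$. Their number and their sizes are at most exponential in the input.

For each $S$-trap $C$, guess a set $S'\not\subseteq S$ of release subformulas. For each $\alpha\mathsf R\beta\in S'$ and each $i<d$, guess an $S'$-certificate of $\beta$ at time $i$ with horizon at most $N$. Accept if all clauses of all guessed certificates are valid on their respective traps.

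If the algorithm accepts, then Lemma 13.1 and induction on the size of the release formulas give $S'\subseteq S(C)$. So no trap is bad. Conversely, if no trap is bad, then the guess $S'=S(C)$ succeeds by Lemma 13.2.

The bound $N$ is exponential in the input. A derivation has depth at most $w$ and branching at most $N+2$. There are at most $(w(N+1)+1)^w$ possible clauses, and validity of a clause is a reachability question in $C\times\{0,\dots,N\}$. Hence the algorithm runs in exponential time. ∎

## 6 Repeated Splitjunctions

Proposition 9 might suggest that the uncountable values form a short list. We show that they need not. For $k\ge1$, let
$$\lambda_k=\mathsf{FG}\neg p\ \lor\ \mathsf G\bigl(\neg p\lor\underbrace{\mathsf{XF}p\lor\dots\lor\mathsf{XF}p}_{k}\bigr).$$
All these formulas are classical tautologies.

A *$k$-predictor* is a function $f$ that assigns to each $i\in\mathbb N$ a set of at most $k$ numbers larger than $i$. It *predicts* $A$ if $f(i)\cap A\neq\emptyset$ for all $i\in A$. A team satisfies $\lambda_k$ if and only if there are $m$ and a $k$-predictor $f$ such that each member is contained in $[0,m)$ or predicted by $f$.

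Countably many predictors $f_0,f_1,\dots$ do not predict all infinite sets: choose $0<a_0<a_1<\cdots$ with $a_{m+1}$ above all elements of $f_m(a_m)$. It follows that $\mathrm{sn}(\mathcal K_2,\lambda_k)$ is uncountable. It equals the least number of $k$-predictors needed to predict all infinite subsets of $\mathbb N\setminus\{0\}$.

These cardinals resemble the localisation numbers of Newelski and Rosłanowski [13], which Geschke and Kojman [7] separated simultaneously. Our forcing and our lower bound follow that line of work. The upper bound needs an additional argument, because a predictor sees only the current position and not the history of the trace.

Fix $n\ge2$ and a ground model $V$ of GCH. Let $I$ be the disjoint union of sets $I_2,\dots,I_n$ with $|I_a|=\aleph_{n+2-a}$. A *cell* is an element of $I\times\mathbb N$, and the cells in $I_a\times\mathbb N$ have *arity* $a$.

A *condition* is a countable partial function that gives cells values below their arities and leaves infinitely many cells *free* (undefined) in each column $\{\xi\}\times\mathbb N$. Conditions are ordered by extension. This forcing is a countable support product of Silver forcings. It is $\aleph_2$-cc by the $\Delta$-system lemma, and it preserves $\aleph_1$ by the usual fusion argument. So it preserves all cardinals. Let $g$ be the generic total function on cells.

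**Lemma 15.** *Let $\dot A$ name a subset of $\mathbb N$. Every condition has an extension $q$ with the following property. There are, in $V$, a number $N_0$, cells $c_i$, and numbers $j(i,v)>i$ such that $q$ forces, for all $i\ge N_0$,*
$$i\in\dot A\ \Longrightarrow\ j(i,g(c_i))\in\dot A.$$

*Proof.* For a finite set $F$ of cells, write $r'\le_F r$ if $r'$ extends $r$ and all cells of $F$ are free in $r'$. Given a finite list of statements, we can find $r'\le_F r$ such that $r'\cup\sigma$ decides them for every assignment $\sigma$ to $F$. To do so, treat the assignments in turn: add $\sigma$, extend the condition, and remove $\sigma$ again.

Let $P$ be a set of assignments to $F$. Say that $r$ *shows $P$ at $j$* if $r\cup\sigma$ forces $j\in\dot A$ for every $\sigma\in P$. Call $(r,F,N)$ *stable* if the following holds for every $P$:

> If some $r'\le_F r$ shows $P$ at some $i\ge N$, then every $r'\le_F r$ has $\le_F$-extensions that show $P$ at arbitrarily large $j$.

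Stability is inherited by $\le_F$-extensions and by larger $N$. It can always be reached by passing to a $\le_F$-extension and increasing $N$. To see this, go through the finitely many $P$. If there are $r'\le_F r$ and $N'$ such that no $\le_F$-extension of $r'$ shows $P$ at any $j\ge N'$, replace $r$ by $r'$ and $N$ by $\max(N,N')$.

We construct stable triples $(q_m,F_m,N_m)$ with $F_m=\{e_0,\dots,e_{m-1}\}$, $q_{m+1}\le_{F_m}q_m$, and $N_m<N_{m+1}$. Let $q_0$ extend the given condition. At stage $m$, choose a cell $e_m\notin F_m$ that is free in $q_m$. By bookkeeping, we arrange that every column used by some $q_m$ contains infinitely many chosen cells.

Take $r\le_{F_{m+1}}q_m$ and $N_{m+1}>N_m$ such that $(r,F_{m+1},N_{m+1})$ is stable. We may assume that $r\cup\sigma$ decides $i\in\dot A$ for all assignments $\sigma$ to $F_{m+1}$ and all $i\in[N_m,N_{m+1})$.

Now treat each such $i$ and each possible value $v$ of $e_m$ in turn. Put $c_i=e_m$ and $r_v=r\cup\{e_m\mapsto v\}$. Let $P_{i,v}$ be the set of assignments $\sigma$ to $F_m$ for which $r_v\cup\sigma$ forces $i\in\dot A$. Then $r_v\le_{F_m}q_m$, and $r_v$ shows $P_{i,v}$ at $i\ge N_m$.

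By the stability of $(q_m,F_m,N_m)$, some $r'\le_{F_m}r_v$ shows $P_{i,v}$ at a number $j(i,v)>i$. Replace $r$ by $r'$ with the cell $e_m$ made free again. After the last pair $(i,v)$, put $q_{m+1}=r$.

By the bookkeeping, $q=\bigcup_m q_m$ is a condition. Suppose $g$ extends $q$, and let $i\in[N_m,N_{m+1})$ belong to the set named by $\dot A$. Put $v=g(e_m)$. Then $g{\restriction}F_m\in P_{i,v}$, so $j(i,v)$ belongs to that set as well. ∎

**Theorem 16.** *Let $n\ge2$. If ZFC is consistent, then so is ZFC together with*
$$\mathrm{sn}(\mathcal K_2,\lambda_k)=\aleph_{n+1-k}\qquad\text{for all }1\le k\le n.$$

*Proof.* We work in $V[g]$. For $J\subseteq I$ in $V$, write $V_J$ for the extension of $V$ by the columns in $J$.

*Upper bound.* Let $J=\bigcup_{a>k}I_a$. If $k=n$, then $V_J=V$ has $\aleph_1$ reals. Otherwise, counting names with the $\aleph_2$-cc and GCH shows that $V_J$ has at most $|J|^{\aleph_1}=\aleph_{n+1-k}$ reals.

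Let $A$ be infinite. By density, $g$ extends a condition as in Lemma 15 for a name of $A$. For $i\ge N_0$, put
$$f(i)=\begin{cases}\{j(i,v)\mid v<a\}&\text{if }c_i\text{ has arity }a\le k,\\ \{j(i,g(c_i))\}&\text{otherwise.}\end{cases}$$
For the finitely many $i<N_0$, let $f(i)$ consist of the least element of $A$ above $i$. Then $f$ is a $k$-predictor in $V_J$, and it predicts $A$. Hence the $k$-predictors of $V_J$ suffice.

*Lower bound.* For $k=n$, we already know that the value is uncountable. Let $k<n$, and consider fewer than $\aleph_{n+1-k}=|I_{k+1}|$ many $k$-predictors. By the $\aleph_2$-cc, they all lie in some $V_J$ with $|J|<|I_{k+1}|$. Choose $\xi\in I_{k+1}\setminus J$. Its column $z\in\{0,\dots,k\}^\omega$ is generic over $V_J$ for the corresponding factor.

Code finite sequences over $\{0,\dots,k\}$ by positive integers, so that longer sequences receive larger codes. Let $A$ be the set of codes of the prefixes of $z$.

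Take a $k$-predictor $f\in V_J$ and a condition on the column $\xi$. Let $u$ be the sequence of values before the first free cell, and let $i$ be its code. There are $k+1$ possible values for that cell. For one of them, $v$ say, no element of $f(i)$ codes a sequence beginning with $uv$. Assigning $v$ to the cell forces $i\in A$ and $f(i)\cap A=\emptyset$. By density, no $k$-predictor in $V_J$ predicts $A$. ∎

**Corollary 17.** *The statement "every synchronisation number other than $\infty$ is countable or equal to $\mathfrak c$" is equivalent to $\mathfrak r_{\mathrm{pair}}=\mathfrak c$. If ZFC is consistent, the statement is independent of ZFC.*

*Proof.* The equivalence follows from Theorem 8 and Proposition 9. The statement holds under the continuum hypothesis and fails in the models of Theorem 16. ∎

## 7 Conclusion

We measured the distance between asynchronous and synchronous satisfaction by the number of synchronous teams needed to cover a finite system. Whether this number is countable is decidable, and the least uncountable value is exactly $\mathfrak r_{\mathrm{pair}}$. Above that value, ZFC leaves much undetermined, even on a structure with two worlds. Several questions remain.

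1. Is it consistent that infinitely many uncountable synchronisation numbers exist at the same time? The values for the formulas $\lambda_k$ cannot witness this, since they are non-increasing in $k$.
2. Are $\mathfrak r$ and $\mathfrak c$ the only uncountable values for splitjunction-free formulas?
3. Theorem 14 runs in nondeterministic polynomial time for every fixed formula. Is $\mathrm{TMC}^\omega$ in P for every fixed formula?
4. What becomes of the gap when inclusion or independence atoms are added? These destroy downward closure, on which our description by schedules rests.
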